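# Teams of Ordinal Size Classify the Analytic Tail Criteria of Inductive Inference on a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion of inference can be specified by listing the acceptable sets of times at which a machine's conjectures may be correct. We classify the criteria of this kind that are analytic and insensitive to finitely many conjectures. We treat exact behaviorally correct inference, and explanatory inference with a fixed finite anomaly bound. Each criterion has a *width*, a countable ordinal or ∞. Relative to every sufficiently strong oracle, a criterion of width α < ∞ has exactly the power of a team of size α, and one of width ∞ identifies all recursive functions. The finite widths give Smith's team hierarchy. Relative to such oracles we determine all inclusions among the resulting classes. For criteria defined by finite automata no oracle is needed and inclusion is decidable.

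## 1. Introduction

In Gold's model of program synthesis [7], an *inductive inference machine* (IIM) reads the values of a recursive function and keeps conjecturing programs for it. Smith [15] allowed a team of $n$ machines to count as successful when one member succeeds. He proved that every additional member increases the power of the team, and found how many members must be added to remove a given number of errors.

Smith's hierarchy then kept appearing where no team had been mentioned. Podnieks [14] had required only that a fixed fraction of the conjectures be correct. Pitt [12] showed that success with frequency $p$, and success with probability $p$, are equivalent to success by a team of $\lfloor 1/p\rfloor$ machines. Pitt and Smith [13] showed that requiring $m$ of $n$ machines to succeed gives a team of $\lfloor n/m\rfloor$. Recently Charikar, Pabbaraju and Tewari [4] found a similar decomposition for learning languages with lists of guesses, without computability requirements. Each of these theorems concerns a particular family of criteria. We ask why the answer is always a team, and whether any other answer is possible.

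Let $W$ be any nonempty family of sets of times that is closed under finite changes. Call a machine successful if the set of times at which it is correct belongs to $W$. We attach to $W$ an ordinal *width*, defined without reference to machines, and prove the following for all analytic $W$, hence for all Borel $W$.

* On a cone of oracles, $W$ either makes all recursive functions identifiable or is equivalent to a team whose size is the width of $W$ (Theorem 4.4). The same width governs exact behaviorally correct inference and explanatory inference with any fixed finite anomaly bound.
* Team size has to be allowed to be a countable ordinal. Every positive countable ordinal occurs, and different ordinals give different powers. On a cone, the criteria are therefore well-ordered in type $\omega_1+1$, and the first $\omega$ levels are Smith's.
* On a cone, Smith's formula for trading machines against anomalies holds for every pair of criteria, provided it is read in ordinal arithmetic (Theorem 5.3).

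"On a cone" means relative to every oracle that computes some fixed set. This is the usual way to discard examples that merely encode noncomputable information, as in Martin's conjecture [10]. Example 6.4 shows that the qualification is necessary. The oracle only supplies certain combinatorial witnesses, and often these are recursive. We remove it for every criterion defined by a finite automaton (Theorem 6.1). We also remove it for a natural sequence of criteria beyond all finite teams: being correct along a residue class whose modulus has at most $k$ prime factors has width $\omega^k$ (Theorem 6.2). Criteria that bound the number of conjectures are outside our scope, and behave very differently [1].

Several ingredients have earlier sources. Ordinal counters were introduced for mind changes by Freivalds and Smith [6]. Amalgamation of programs is standard [3, 12], and our anomaly markers descend from [3, 15]. Section 4 uses the pruning argument of Hurewicz-type covering theorems, as in Solecki [16]. The chains of loops in Section 6 resemble those of Wagner [17]. The closest topological results we know are those of Laczkovich and Recław [9] and Debs and Saint Raymond [5], who determine when limits of continuous functions along a definable filter are of Baire class one. To our knowledge the width and the classification are new.

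## 2. Background and Notation

$N$ is the set of natural numbers, $R$ is the class of recursive functions, and $\langle\varphi_e\rangle$ is an acceptable numbering. The sequence of the first $t$ values of $f$ is $f[t]$. We write $\psi=^a f$ if $\psi$ differs from $f$ on at most $a$ arguments, counting divergence as a difference, and $\psi=^*f$ if it differs on finitely many. For sequences, $\sqsubseteq$ is the prefix relation, $\nu|i$ is the prefix of length $i$, and $\epsilon$ is the empty sequence. Subsets of $N$ are identified with points of Cantor space. For descriptive set theory see [8].

An IIM is a total recursive map $M$ from finite sequences to programs. We write $f\in EX^a(M)$ if $M(f[t])$ converges to some $p$ with $\varphi_p=^af$, and $EX$ means $EX^0$. We write $f\in BC(M)$ if $M(f[t])$ computes $f$ for almost all $t$ [2]. Throughout, $a,b\in N$, and $I$ is $BC$ or one of the $EX^a$. The class $C(n,I)$ consists of the sets $S\subseteq R$ contained in $I(M_1)\cup\dots\cup I(M_n)$ for some IIMs $M_1,\dots,M_n$. Patching each conjecture with the data seen so far shows, uniformly in the machine, that $EX^a\subseteq EX^*\subseteq BC$ [3].

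**DEFINITION 2.1.** A *criterion* is a nonempty family $W$ of subsets of $N$ that is closed under finite changes. It need not be closed under supersets.

**DEFINITION 2.2.** Let $W$ be a criterion.

a) $M$ *$BC(W)$-identifies* $f$ iff $\{t\mid\varphi_{M(f[t])}=f\}\in W$.

b) $M$ *$EX^a(W)$-identifies* $f$ iff there is a finite set $F$ of programs such that $\varphi_p=^af$ for all $p\in F$ and $\{t\mid M(f[t])\in F\}\in W$.

$I(W)$ is the class of sets $S\subseteq R$ such that one IIM $I(W)$-identifies every member of $S$.

Allowing finitely many programs in b) accommodates voting and probabilistic machines. Theorem 4.4 holds equally if $F$ must be a singleton.

A *tree* is a nonempty set of finite sequences of numbers closed under prefixes. In a well-founded tree the rank of a node is $r(\nu)=\sup\{r(\nu k)+1\}$, taken over its children, and $r(T)=r(\epsilon)$. An ill-founded tree has rank $\infty$, which exceeds all ordinals. Let $T_n=\{0^i\mid i\le n\}$ and $T_\infty=\{0^i\mid i\in N\}$. Every node of $T_\infty$ is given rank $\infty$.

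A *homomorphism* of trees preserves lengths and the prefix relation. For well-founded trees there is one from $T$ to $U$ iff $r(T)\le r(U)$. The *labelled tree* $T^+$ consists of the sequences $(\langle k_1,e_1\rangle,\dots,\langle k_n,e_n\rangle)$ with $(k_1,\dots,k_n)\in T$. Erasing the labels $e_i$ is a rank-preserving homomorphism. The last label of a nonroot node $\nu\in T^+$ is $q(\nu)$.

A sequence of nodes *settles on* $\nu$ if $\nu$ is a prefix of almost all its terms and equals infinitely many of them. Homomorphisms preserve settling.

**DEFINITION 2.3.** A *team on* a recursive tree $T$ consists of a recursive map $G$ from finite sequences to $T$, called the *manager*, and a uniformly recursive sequence of IIMs $M_1,M_2,\dots$. A node $\nu$ is *hired* on $f$ if $\nu\sqsubseteq G(f[t])$ for almost all $t$.

If $T$ is well-founded, there is a longest hired node, called the *last* node. Its length $n$ is the *size* of the team on $f$. The team *$I$-identifies* $f$ iff $f\in I(M_i)$ for some $i$ with $1\le i\le n$. For $T$ of positive rank, $C(T,I)$ is the corresponding class of subsets of $R$.

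Thus the manager decides in the limit how many machines to employ, and each appointment lowers an ordinal counter. Clearly $C(T_n,I)=C(n,I)$. If there is a recursive homomorphism from $T$ to $U$, composing it with the manager shows that $C(T,I)\subseteq C(U,I)$.

We now define the invariant. For a family $P$ of sets, put
$$P\oplus W=\{X\cup Y\mid X\in P,\ Y\in W,\ X\cap Y=\emptyset\}.$$

**DEFINITION 2.4.** A *cover of $W$ over $P$ along $T$* is a family $(P_\nu)_{\nu\in T}$ of compact sets such that $P\subseteq P_\epsilon$ and
$$P_\nu\oplus W\subseteq\bigcup_{\nu k\in T}P_{\nu k}\qquad\text{for all }\nu\in T.$$
Let $\rho(P)$ be the least rank of a tree along which such a cover exists. The *width* of $W$ is $\mathrm{wd}(W)=\rho(\{\emptyset\})$.

A *cover of $W$* means a cover over $\{\emptyset\}$. It is *recursive* if $T$ is recursive and the $P_\nu$ are uniformly $\Pi^0_1$ classes.

The width is a positive countable ordinal or $\infty$. It measures how often a further disjoint member of $W$ can be fitted in, when the time already used is known only up to a compact set. If $W$ has infinitely many pairwise disjoint members, their successive unions trace an infinite branch through any cover, so the width is $\infty$.

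Finally, *relative to $A$* means that the machines, the programs and the functions to be identified all have the oracle $A$. A statement holds *on a cone* if, for some set $Z$, it holds relative to every $A\ge_TZ$. The results on recursive trees, covers and schedulers below relativize.

## 3. Simulation of Criteria by Teams

In this section we turn a cover of $W$ into a team. The teams obtained have a normal form that is needed in both of the next two sections.

**LEMMA 3.1.** Let $U$ be a recursive well-founded tree. For each total $f$ let $U_f\subseteq U$ be a tree, and suppose that "$\nu\notin U_f$" is r.e. in $f$, uniformly. Then some recursive manager into $U$ settles, on every total $f$, on a maximal node of $U_f$.

*Proof.* Let $\gamma$ be obtained from $\epsilon$ by passing to the least child in $U_f$ for as long as possible. At time $t$ imitate this process, using only children in $U$ with last entry below $t$ that have not been excluded from $U_f$ in $t$ steps using $f[t]$. Call the result $\gamma_t$.

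Then $\gamma\sqsubseteq\gamma_t$ for almost all $t$, and each child of $\gamma$ is a prefix of only finitely many $\gamma_t$. The longest common prefixes of $\gamma_{t-1}$ and $\gamma_t$ therefore settle on $\gamma$. ■

**DEFINITION 3.2.** A team on a well-founded labelled tree is *normal for $S$ and $I$* if the following hold.

(N1) The manager settles on every total function.

(N2) If $\mu\ne\epsilon$ is hired on a total $f$ and $\mu\sqsubseteq G(f[t])$, then $M_{|\mu|}(f[t])$ computes a subfunction of $f$.

(N3) On each $f\in S$ the size $n$ is positive and $f\in I(M_n)$.

(N4) If $I=EX^a$, then $M_i(\sigma)$ is the $i$th label of $G(\sigma)$ whenever that label exists.

**THEOREM 3.3.** Suppose $W$ has a recursive cover along a well-founded tree $T$. Then every $S\in I(W)$ has a normal team on $T^+$. In particular, $I(W)\subseteq C(T,I)$.

*Proof.* Let $M$ witness $S\in I(W)$. Given a total $f$, write $p_t=M(f[t])$.

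*Case (1).* $I=EX^a$. For a finite set $H$ of programs let $X_H=\{t\mid p_t\in H\}$. Read labels as canonical indices of finite sets. Let $U_f$ consist of the nodes $(\langle k_1,H_1\rangle,\dots,\langle k_n,H_n\rangle)$ of $T^+$ such that
$$H_1\subseteq\dots\subseteq H_n\quad\text{and}\quad X_{H_i}\in P_{(k_1,\dots,k_i)}\text{ for all }i.$$
Put $H_0=\emptyset$. Lemma 3.1 gives a manager that settles on a maximal such node, say of length $n$.

Suppose $f\in S$, with witness $F$ as in Definition 2.2. If $F\cap H_n=\emptyset$, then
$$X_{H_n\cup F}\in P_{(k_1,\dots,k_n)}\oplus W,$$
so the node has a child in $U_f$. This is impossible. Hence $n\ge1$ and $H_n$ contains a program $p$ with $\varphi_p=^af$.

Now replace each label $H$ in the manager's output at time $t$ by the following program. Discard the members of $H$ seen, in $t$ steps, to converge incorrectly on more than $a$ arguments below $t$. On arguments where a survivor has been seen to err, use the value of $f$. Elsewhere use the value of the first survivor to converge. The program is to depend only on the list of survivors and the finite patch.

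For fixed $H$ these programs converge to a program for a subfunction of $f$, whose domain includes that of every permanent survivor. If $\varphi_p=^af$ and $p\in H$, then $p$ survives, so the limit also has at most $a$ errors. Define the $M_i$ by (N4). Then (N1)–(N3) hold.

*Case (2).* $I=BC$. Let $C$ be the set of $t$ for which $p_t$ computes $f$. Let $D$ be the set of $t$ for which $p_t$ converges to a wrong value somewhere. These sets are disjoint. Let $D_s$ be the set of $t<s$ found to be in $D$ in $s$ steps using $f[s]$.

Say that a set *blocks* $\nu$ if it meets every member of $P_\nu$. By compactness, a blocking set has a finite blocking subset, and the relation "the finite set $E$ blocks $\nu$" is r.e. Let $U_f$ consist of the nodes of $T$ none of whose prefixes is blocked by $D$. The root is never blocked, since $\emptyset\in P_\epsilon$. Take the manager of Lemma 3.1, with all labels $0$.

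If $|G(f[s])|<i$, then $M_i(f[s])$ is a nowhere defined program. Otherwise let $\mu=G(f[s])|i$, and let $M_i(f[s])$ be this program:

> On input $x$, search for a number $y$ and a set $Y\subseteq[0,s)$ such that $\varphi_{p_t}(x)=y$ for all $t\in Y$ and $D_s\cup Y$ blocks $\mu$. Output the first $y$ found.

If the output differs from $f(x)$, then $Y\subseteq D$, so $D$ blocks $\mu$ and $\mu$ is not hired. This proves (N2).

Let $f\in S$, so that $C\in W$, and let $\nu$ be the last node. We claim that $D\cup C$ blocks $\nu$. Otherwise some $X\in P_\nu$ avoids $D\cup C$. Then $X\cup C$ belongs to some $P_{\nu k}$ and avoids $D$, contrary to the maximality of $\nu$ in $U_f$.

Hence $\nu\neq\epsilon$, and $D_s\cup(C\cap[0,s))$ blocks $\nu$ for all large $s$. Almost all programs of $M_{|\nu|}$ are therefore total, and by (N2) they compute $f$. ■

Next we compute the width for a class of criteria large enough to realize every ordinal. Let $\mathcal A=(A_j)$ be a nonempty family of infinite sets, indexed by a subset of $N$, any two of which are either disjoint or have infinite intersection. Let $W_{\mathcal A}$ consist of the sets that contain almost all of some $A_j$. Let $T_{\mathcal A}$ be the tree of sequences $(j_1,\dots,j_n)$ for which $A_{j_1},\dots,A_{j_n}$ are pairwise disjoint.

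**THEOREM 3.4.** $\mathrm{wd}(W_{\mathcal A})=r(T_{\mathcal A})$. If $T_{\mathcal A}$ is recursive and well-founded and the $A_j$ are uniformly recursive, then $I(W_{\mathcal A})=C(T_{\mathcal A},I)$.

*Proof.* To a node $(\langle j_1,m_1\rangle,\dots,\langle j_n,m_n\rangle)$ of $T_{\mathcal A}^+$ assign the family of all supersets of $\bigcup_i(A_{j_i}\setminus[0,m_i))$. If a set disjoint from such a superset contains almost all of $A_j$, then $A_j$ meets each $A_{j_i}$ finitely, and hence not at all. So we have a cover along $T^+_{\mathcal A}$.

Conversely, given a cover along $U$, we can define by recursion a homomorphism $h:T_{\mathcal A}\to U$ with $A_{j_1}\cup\dots\cup A_{j_n}\in P_{h(j_1,\dots,j_n)}$. This proves the first assertion.

Under the further hypotheses our cover is recursive, so Theorem 3.3 gives one inclusion. For the other, take a team on $T_{\mathcal A}$. At time $t$, with $G(f[t])=(j_1,\dots,j_n)$, output $M_i(f[t])$ if $t\in A_{j_i}$, and output $0$ if there is no such $i$. Each machine employed in the limit is then followed on almost all of some fixed $A_j$. ■

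**COROLLARY 3.5.** Every positive countable ordinal is the width of an $F_\sigma$ criterion. For each recursive well-founded $T$ of positive rank there is a recursive labelled tree $T^\circ$, of the same rank and depending only on $T$, on which every $S\in C(T,I)$ has a normal team.

*Proof.* Let $T$ be any well-founded tree of positive rank. For $\nu\in T\setminus\{\epsilon\}$ put
$$A_\nu=\{\langle\mu,\mu',s\rangle\mid s\in N,\ \nu\in\{\mu,\mu'\},\ \mu\text{ and }\mu'\text{ are equal or incomparable}\}.$$
Sets with distinct comparable indices are disjoint, and all other intersections are infinite. So $T_{\mathcal A}$ consists of the lists of distinct, pairwise comparable nonroot nodes. The map $\nu\mapsto(\nu|1,\nu|2,\dots,\nu)$ is a homomorphism from $T$ to $T_{\mathcal A}$.

Give a list the weight $r(\nu)+d$, where $\nu$ is its longest node ($\epsilon$ for the empty list) and $d$ is the number of unlisted nonroot prefixes of $\nu$. Listing a prefix lowers $d$. Listing an extension $\nu'$ that is $\ell$ entries longer gives the weight
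$$r(\nu')+(\ell-1)+d<r(\nu)+d.$$
Hence $r(T_{\mathcal A})=r(T)$, and the first assertion follows from Theorem 3.4.

If $T$ is recursive, then $C(T,I)\subseteq C(T_{\mathcal A},I)=I(W_{\mathcal A})$. Theorem 3.3 now applies, with $T^\circ=(T^+_{\mathcal A})^+$. ■

## 4. Simulation of Teams by Criteria

We now show that an analytic criterion can imitate every team that its width permits. It is not enough to give the machines fixed disjoint members of $W$, since the right allocation of time may depend on the manager's behavior in the limit.

**DEFINITION 4.1.** A *scheduler for $W$ on $T$* is a map $\Sigma$ from finite sequences of nodes of $T$ to $N$ with the following property. Whenever $\nu_0,\nu_1,\dots$ settles on a node of length $n\ge1$,
$$\{t\mid\Sigma(\nu_0,\dots,\nu_t)=n\}\in W.$$

**LEMMA 4.2.** Suppose $W$ has a recursive scheduler on $T$. Suppose also that some team on $T$ has this property: on each $f\in S$ the manager settles on a node of length $n\geq1$, and $f\in I(M_n)$. Then $S\in I(W)$. For $I=EX^a$ the sets $F$ can be taken to be singletons.

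*Proof.* At time $t$ compute $\nu_t=G(f[t])$ and $i=\Sigma(\nu_0,\dots,\nu_t)$. Let $p=M_i(f[t])$, where $M_0$ is arbitrary. For $f\in S$ let $X\in W$ be the set of times at which $i=n$.

For $EX^a$, output $\mathrm{pad}(p,i)$, where pad is an injective padding function. If $M_n$ converges to $p^*$, then $\mathrm{pad}(p^*,n)$ is output on a finite variant of $X$.

For $BC$ we must also ensure that the conjectures outside $X$ are wrong. If $i=0$ or $i>|\nu_t|$, output a nowhere defined program. Otherwise let $\mu=\nu_t|i$ and output this program:

> On input $x$, run $G$ on the values of $\varphi_p$. Search for $s\ge\max(t,x)$ such that $G(\varphi_p[s])=\mu$ and $\mu\sqsubseteq G(\varphi_p[s'])$ for all $s'$ with $t\le s'\le s$. If one is found, output $\varphi_p(x)$.

If this program computes $f$, then $\varphi_p=f$ and the manager settles on $\mu$, so $i=n$. Conversely, it computes $f$ whenever $i=n$ and $t$ is large. The set of correct times is thus a finite variant of $X$. ■

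The next theorem is the converse to the existence of a cover, and it is the only place where analyticity is used.

**THEOREM 4.3.** Let $W$ be an analytic criterion. Let $T$ be either a well-founded tree or $T_\infty$, with $r(T)\le\mathrm{wd}(W)$. Then $W$ has a scheduler on $T$.

*Proof.* For $\beta$ a countable ordinal or $\infty$, let $J_\beta$ be the $\sigma$-ideal generated by the compact sets $K$ with $\rho(K)<\beta$. In particular $J_0=\{\emptyset\}$. Joining countably many covers beneath a new root shows that, for compact $P$,

$$\text{if }\beta<\rho(P)\text{, or }\beta=\rho(P)=\infty,\text{ then }P\oplus W\notin J_\beta.\tag{1}$$

Fix a continuous map $\pi$ of $N^N$ onto $W$. Let $\Delta_i$ be the compact space of $i$-tuples of pairwise disjoint sets, and let $u$ send a tuple to its union. Write $j(\vec X,y)=(\vec X,\pi(y))$. Give each space $\Delta_i\times N^N$ a complete compatible metric.

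Suppose $Q\subseteq\Delta_{i-1}$ is compact and $u[Q]\oplus W\notin J_\beta$. The set
$$\{(\vec X,y)\in Q\times N^N\mid u(\vec X)\cap\pi(y)=\emptyset\}$$
is closed, and $u\circ j$ maps it onto $u[Q]\oplus W$. Remove from it all its basic open subsets whose images lie in $J_\beta$. The union of these countably many images lies in $J_\beta$, so a nonempty closed set $Z(Q,\beta)$ remains. No nonempty relatively open subset $O$ of $Z(Q,\beta)$ has its image in $J_\beta$, since otherwise a basic neighborhood of one of its points would have been removed. Consequently

$$\rho\big(u[\,\overline{j[O]}\,]\big)\ge\beta\quad\text{for every nonempty relatively open }O\subseteq Z(Q,\beta).\tag{2}$$

Let $Q_0=\Delta_0$, so that $u[Q_0]=\{\emptyset\}$. After reading $\nu_t$, the scheduler has a stack with levels $i=1,\dots,|\nu_t|$. Level $i$ consists of

* the set $Z_i=Z(Q_{i-1},r(\nu_t|i))$,
* a nonempty relatively clopen set $O_i\subseteq Z_i$, with $Q_i=\overline{j[O_i]}$, and
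* a binary string $w_i$ of length $t+1$.

A tuple $(X_1,\dots,X_m)$ *agrees with the stack* if the characteristic sequence of $X_i$ extends $w_i$ for each $i\le m$. Initially the stack is empty and $\nu_{-1}=\epsilon$.

*Begin stage $t$.* Let $n=|\nu_t|$, and let $m$ be the length of the longest common prefix of $\nu_{t-1}$ and $\nu_t$.

(i) Delete all levels beyond $m$. If $m\ge1$, choose $z\in O_m$ such that $j(z)$ agrees with the stack. Shrink $O_m$ to a clopen neighborhood of $z$, of diameter at most $2^{-t}$, all of whose images under $j$ agree with the stack. Update $Q_m$.

(ii) For $i=m+1,\dots,n$ in turn, create level $i$ with $O_i=Z_i$.

(iii) Choose $(X_1,\dots,X_n)\in Q_n$. Let each $w_i$ be the first $t+1$ bits of $X_i$. Output the $i$ with $t\in X_i$, or $0$ if there is none.

*End stage $t$.*

We check that the stage can be carried out. The inequality $\rho(u[Q_i])\ge r(\nu_t|i)$ holds for $i=0$ by hypothesis, and for $i>0$ by (2). By (1), every set $Z_i$ called for in (ii) exists.

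Dropping the last coordinate maps $Q_i$ into $Q_{i-1}$. So the tuple chosen at the previous stage projects to a point of $Q_m$ that agrees with the stack. Agreement is a clopen condition and $j[O_m]$ is dense in $Q_m$, so the point $z$ in (i) exists. After (i), every point of $Q_m$ agrees with the stack. Hence (iii) extends the old strings $w_1,\dots,w_m$.

Making the choices once for each finite history defines a map $\Sigma$. Suppose the input settles on $\nu$, with $|\nu|=\ell\ge1$. From some stage on we have $m\ge\ell$, so $Z_\ell$ is fixed and $w_\ell$ only grows. Also $m=\ell$ at infinitely many stages.

The sets $O_\ell$ are therefore nested nonempty closed sets whose diameters tend to $0$. They have a common point $(\vec X,y)$. By (i), the strings $w_\ell$ converge to the characteristic sequence of $\pi(y)$. For almost all $t$ the output is $\ell$ iff $t\in\pi(y)$. Since $\pi(y)\in W$ and $W$ is closed under finite changes, $\Sigma$ is a scheduler. ■

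We can now give the classification.

**THEOREM 4.4.** Let $W$ be an analytic criterion. On a cone, the following hold for $I=BC$ and for $I=EX^a$, for every $a\in N$.

a) If $\mathrm{wd}(W)=\alpha<\infty$ and $T$ is a tree of rank $\alpha$, fixed in advance, then $I(W)=C(T,I)$.

b) If $\mathrm{wd}(W)=\infty$, then $R\in I(W)$.

*Proof.* a) Choose a cover of $W$ along a tree $U$ of rank $\alpha$, a homomorphism from $U$ to $T$, and, by Theorem 4.3, a scheduler for $W$ on $T^\circ$. These countably many objects and $T$ are all recursive in a single set. Relative to any oracle computing that set,
$$I(W)\subseteq C(U,I)\subseteq C(T,I)\subseteq I(W).$$
The first inclusion is Theorem 3.3, and the last follows from Corollary 3.5 and Lemma 4.2.

b) Take an oracle computing a scheduler on $T_\infty$. We use the familiar device for partial identification [11]. Let $\ell(e,t)$ be the largest $x\le t$ such that $\varphi_e$ is seen in $t$ steps to agree with $f$ below $x$. Let $e_t$ be the least $e\le t$ with $\ell(e,t)>\ell(e,t-1)$, or $t$ if there is none. For $f\in R$, $\liminf e_t$ is the least program for $f$. Apply Lemma 4.2 to the manager $G(f[t])=0^{e_t+1}$ and the constant machines $M_i=i-1$. ■

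## 5. Tradeoffs between Width and Anomaly Bounds

In this section we show that different widths give different powers, and determine the cost of removing anomalies. Put
$$k=1+\lfloor a/(b+1)\rfloor .$$
Smith [15, Theorem 6.4] proved that $C(m,EX^a)\subseteq C(n,EX^b)$ iff $km\le n$. Below, $k\cdot\alpha$ is the ordinal product, that is, $\alpha$ copies of $k$, and $k\cdot\infty=\infty$.

**THEOREM 5.1.** Let $T$ and $U$ be recursive well-founded trees of positive rank.

a) If $r(U)<k\cdot r(T)$, then $C(T,EX^a)\not\subseteq C(U,EX^b)$.

b) If $r(U)<r(T)$, then $C(T,EX)\not\subseteq C(U,BC)$.

c) $EX^*\not\subseteq C(U,EX^b)$.

*Proof.* We prove a) and b) together. For b), take $a=b=0$, so that $k=1$.

Call a value $\langle\nu,z\rangle$ with $\nu\in T^+$ *tagged*, with tag $\nu$. Let $S$ consist of the $f\in R$ such that all values of $f$ are tagged, and some $\nu\neq\epsilon$ with $\varphi_{q(\nu)}=^af$ is a prefix of almost all the tags. Then $S\in C(T,EX^a)$: the manager reports the latest tag without its labels, and $M_i$ reports its $i$th label.

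Suppose $S$ belongs to the class on the right. By Corollary 3.5 it has a normal team $(G,M_1,M_2,\dots)$ on $U^\circ$.

Let $\sigma$ be a finite sequence of tagged values. A *$\nu$-extension* of $\sigma$ is an extension all of whose new values have tags extending $\nu$. Say that $(\sigma,\nu)$ *locks* $\mu$ if $\mu\sqsubseteq G(\tau)$ for every finite $\nu$-extension $\tau$ of $\sigma$, including $\sigma$ itself.

*Claim.* If $(\sigma,\nu)$ locks $\mu$, and $f\in S$ is a $\nu$-extension of $\sigma$, then $\mu$ is not the last node on $f$.

For $\mu=\epsilon$ this is (N3). Otherwise let $t\ge|\sigma|$. If the program $M_{|\mu|}(f[t])$ converged on some $x\ge t$, we could choose a total $\nu$-extension of $f[t]$ with a different value at $x$. The node $\mu$ is hired on that extension, which contradicts (N2). So almost all conjectures of $M_{|\mu|}$ on $f$ have finite domain, and the claim follows from (N3).

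Among all locks with $r(\mu)<k\cdot r(\nu)$, choose one with $r(\mu)$ least. There is such a lock, namely the one with $\sigma$, $\nu$ and $\mu$ all empty. Write $r(\mu)=k\cdot\gamma+d$ with $d<k$. Then $\gamma<r(\nu)$, so we can fix $c$ such that the children $\nu_e=\nu\langle c,e\rangle$ of $\nu$ have rank at least $\gamma$.

If $\mu'$ extends $\mu$ by $k$ entries, then $r(\mu')+k\le r(\mu)<k\cdot\gamma+k$. Hence $r(\mu')<k\cdot\gamma\le k\cdot r(\nu_e)$. By minimality,

$$\text{no pair }(\tau,\nu_e)\text{ locks a node that extends }\mu\text{ by }k\text{ entries.}\tag{3}$$

Let $g_i(\tau)$ be the prefix of $G(\tau)$ of length $|\mu|+i$, if there is one. By the recursion theorem we obtain the following program $e$. It maintains a finite $\nu_e$-extension $\tau$ of $\sigma$, together with *markers* $B_1<\dots<B_{k-1}$. Each marker is a block of $b+1$ consecutive positions of $\tau$ beyond $\sigma$. The function $\varphi_e$ is defined to agree with $\tau$ on the unmarked positions. Let $\tau_i$ be the part of $\tau$ before $B_i$. Initially $\tau$ is $\sigma$ followed by $k-1$ marked blocks filled with $\langle\nu_e,0\rangle$.

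*Begin stage $s$.* Marker $i$ *needs attention* if

(A) $g_i$ is not defined and constant on the sequences $\tau'$ with $\tau_i\sqsubseteq\tau'\sqsubseteq\tau$, or

(B) (A) fails and program $q(g_i(\tau_i))$ converges within $s$ steps on some $x\in B_i$.

(i) Attend to the least such $i$, if there is one. In case (B), make $\tau(x)$ differ from the computed value, keeping its tag. In either case, release markers $i,\dots,k-1$ by defining $\varphi_e$ to agree with $\tau$ on their positions. Append fresh blocks, filled with $\langle\nu_e,0\rangle$, for these markers.

(ii) If $g_k(\tau)$ is undefined, append one value $\langle\nu_e,0\rangle$ to $\tau$. Otherwise search for a $\nu_e$-extension $\tau'$ with $g_k(\tau)\not\sqsubseteq G(\tau')$, and replace $\tau$ by $\tau'$. The search succeeds by (3).

*End stage $s$.*

Each position changes at most once, so $\tau$ converges to a total function $f$. Let $i$ be the least marker attended to infinitely often, or $i=k$ if there is none. Markers $1,\dots,i-1$ come to rest, and $\varphi_e$ agrees with $f$ everywhere off their final positions. Since $(k-1)(b+1)\le a$, we have $f\in S$.

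For $1\le j<i$, marker $j$ eventually never needs attention. So the final node $g_j(\tau_j)$ is hired on $f$, and its program diverges on all $b+1$ positions of $B_j$.

We show that no node $\mu'$ of length $|\mu|+i$ is hired. Suppose one is. If $i=k$, the sequences occurring in (ii) at late stages are initial segments of $f$, and (ii) gives a contradiction.

If $i<k$, consider a late stage at which marker $i$ is attended to. Then $\tau_i$ is a long initial segment of $f$, and all positions of $\tau$ that precede the fresh blocks are final after (i). Case (A) would contradict the hiring of $\mu'$. Case (B) would make $q(\mu')$ converge to a wrong value, contrary to (N2) and (N4). Markers occur only in part a), so (N4) is available.

The last node on $f$ therefore has length $|\mu|+i-1$. If $i=1$, this contradicts the claim. If $i>1$, the program of the last node has more than $b$ errors, contrary to (N3). This proves a) and b).

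For c), let $S=\{f\in R\mid\varphi_{f(0)}=^*f\}$, which is in $EX^*$. Suppose it has a normal team on $U^\circ$ for $EX^b$. Repeat the construction without tags, taking $\sigma=(e)$ and $\mu=\epsilon$, and starting with no markers. In (i), do not replace the released markers. In (ii), simply append one block of zeros, marked by the least marker not in use.

If every marker were attended to only finitely often, nodes of all lengths would be hired, which is impossible in a well-founded tree. Let $i$ be the least marker attended to infinitely often. The preceding analysis shows that $f\in S$ and that the last node has length $i-1$. That node is the root or has a program with more than $b$ errors. This contradicts (N3). ■

The matching inclusion applies Smith's simulation [15, Theorem 6.1] to each machine.

**LEMMA 5.2.** For a recursive well-founded tree $T$ of positive rank, there is a recursive tree $T'$ of rank $k\cdot r(T)$ such that $C(T,EX^a)\subseteq C(T',EX^b)$.

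*Proof.* Obtain $T'$ by replacing each edge of $T$ with a path of $k$ edges. Induction on rank gives $r(T')=k\cdot r(T)$. Modify the manager accordingly, and replace each machine by $k$ copies.

Copy $j$, for $0\le j<k$, patches the current conjecture at the least $j(b+1)$ arguments on which it has not yet been seen to be correct, as far as the data allow. Suppose the original machine converges to a program with exactly $d\le a$ errors. Then copy $\lfloor d/(b+1)\rfloor$ converges to a program with at most $b$ errors. ■

Together these results give the complete comparison.

**THEOREM 5.3.** Let $V$ and $W$ be analytic criteria of widths $\alpha$ and $\beta$. On a cone, for all $a,b\in N$:

a) $EX^a(V)\subseteq EX^b(W)$ iff $\big(1+\lfloor a/(b+1)\rfloor\big)\cdot\alpha\le\beta$.

b) $BC(V)\subseteq BC(W)$ iff $EX^a(V)\subseteq BC(W)$ iff $\alpha\le\beta$.

c) $BC(V)\subseteq EX^b(W)$ iff $\beta=\infty$.

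*Proof.* If $\beta=\infty$, all the inclusions hold by Theorem 4.4. Suppose $\beta<\infty$, and use Theorem 4.4 to replace the classes for $W$ by team classes. By Theorem 5.1 b), none of them contains $R$. This disposes of the case $\alpha=\infty$.

Otherwise replace the classes for $V$ as well. Let the oracle also compute the countably many homomorphisms needed to compare the trees involved. The inclusions in a) and b) follow from these homomorphisms, Lemma 5.2 and patching. The noninclusions follow from Theorem 5.1. For c), use $EX^*\subseteq BC\subseteq BC(V)$. ■

Since $k\cdot\lambda=\lambda$ for limit ordinals $\lambda$, part a) exhibits something that no finite team shows. On a cone, a fixed positive allowance of anomalies adds no power to an analytic criterion exactly when its width is a limit ordinal or $\infty$.

## 6. Criteria That Require No Oracle

All statements in this section are unrelativized. A criterion is *finite-state* if the characteristic sequences of its members form an $\omega$-regular language. Examples are given by all Boolean conditions on the $BC$-success of finitely many interleaved machines, and by the requirement that eventually one of every $n$ consecutive conjectures be correct.

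**THEOREM 6.1.** Let $W$ be a criterion recognized by a deterministic Muller automaton with $m$ states. Its width is computable from the automaton and belongs to $\{1,\dots,m,\infty\}$. If the width is $n<\infty$, then $I(W)=C(n,I)$. If it is $\infty$, then $R\in I(W)$.

*Proof.* Let $\Gamma_n$ be the following graph. Its vertices are the $n$-tuples of states reachable from the initial state by $n$ words of equal length. From each vertex there is an edge labelled $i$, for $0\le i\le n$, which feeds $1$ to the $i$th copy of the automaton and $0$ to the others. The label $0$ feeds $0$ to all copies. Deleting the last copy, and changing label $n$ to $0$, projects $\Gamma_n$ into $\Gamma_{n-1}$. Since $W$ is closed under finite changes, all states in one vertex accept the same infinite words.

A *loop* is the set of edges of a nonempty closed walk. It is *good* if the states taken on it by the last copy form an accepting set. A *chain* is a sequence of good loops $L_1,\dots,L_n$, with $L_i$ in $\Gamma_i$, each projecting into its predecessor. There is a chain of length $1$ because $W\ne\emptyset$. The existence of a chain of any given length is decidable.

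*Case (1).* The longest chain has length $n\le m$.

Assign $\{\emptyset\}$ to the root. To a labelled chain $(\langle L_1,s_1\rangle,\dots,\langle L_i,s_i\rangle)$ assign the set of unions of those disjoint $i$-tuples whose joint run uses only edges of $L_i$ from time $s_i$ on. These sets are uniformly $\Pi^0_1$, being recursive images of uniformly $\Pi^0_1$ subsets of compact spaces. If a disjoint member of $W$ is adjoined to such a tuple, the edges used infinitely often form a good loop projecting into $L_i$. So we have a recursive cover of rank $n$, and $I(W)\subseteq C(n,I)$ by Theorem 3.3.

For the converse, fix a chain $L_1,\dots,L_n$ and a vertex $v_i$ of each $L_i$. We describe a recursive scheduler on $T_n$, regarding its inputs as numbers at most $n$. It outputs $0$ for as many steps as some word takes to reach $v_1$, and then starts at $v_1$ on level $1$.

It works in rounds. In a round on level $\ell$ it walks in $L_\ell$, using every edge, and outputs the labels. If $\ell<n$, it ends the round at the projection of $v_{\ell+1}$. Let $d$ be the least input received during the round. If $d>\ell$, it moves to $v_{\ell+1}$ on level $\ell+1$. Otherwise it projects its current vertex to level $\max(d,1)$.

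Suppose the inputs have limit inferior $d\ge1$. From some time $t_0$ on the level is at least $d$, and infinitely many rounds take place on level $d$. The projected walk then stays in $L_d$ and uses each edge infinitely often. So copy $d$, from its state at time $t_0$, accepts the sequence that records when the output is $d$. The state of copy $1$ at that time accepts the same words, and is reachable by a word of length $t_0$. Hence the set of times with output $d$ belongs to $W$.

Composing with $\nu\mapsto0^{|\nu|}$ gives a recursive scheduler on $T_n^\circ$. Corollary 3.5 and Lemma 4.2 yield $C(n,I)\subseteq I(W)$. This holds relative to every oracle, so Theorems 3.3 and 5.1 exclude a cover of rank below $n$. The width is $n$.

*Case (2).* There is a chain of length $m+1$.

On a walk of $m$ edges in $L_{m+1}$, some label $i\geq1$ does not occur. Copy $i$ reads $m$ zeros, and so traverses a cycle of zeros. The moves of copy $i$ on $L_i$ therefore form a good loop $L$ of $\Gamma_1$ that contains a cycle of zeros.

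Choose a state on this cycle and a word $v$ leading to it. Choose a word $w$ that goes from this state back to itself inside $L$ and uses every edge. By repeating $w$, make its length divisible by the length of the cycle.

Divide the times from $|v|$ on into blocks of length $|w|$. Distribute the blocks recursively among the indices $1,2,\dots$, giving infinitely many to each. Let $X_i$ follow $w$ on its own blocks and be empty elsewhere. The $X_i$ are pairwise disjoint, and each is a finite variant of an accepted set. So the width is $\infty$. Assigning the times in $X_i$ to $i$ is a recursive scheduler on $T_\infty$, and the proof of Theorem 4.4 b) gives $R\in I(W)$. ■

Consequently Theorem 5.3 holds without an oracle for finite-state criteria, and all its inclusions are decidable from the automata and the anomaly bounds.

Smith built his examples by dividing the arguments of a function into *plies*, or residue classes. Dividing time in the same way leads beyond his hierarchy. Let $\mathcal A_k$ be the family of residue classes whose modulus has at most $k$ prime factors, counted with multiplicity, and put $W_k=W_{\mathcal A_k}$.

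**THEOREM 6.2.** $W_k$ has width $\omega^k$, and
$$C(1,I)\subset C(2,I)\subset\dots\subset I(W_1)\subset I(W_2)\subset\cdots,$$
with all inclusions proper. None of these classes contains $R$.

*Proof.* The sets in $\mathcal A_k$ are uniformly recursive, any two are disjoint or have infinite intersection, and disjointness is decidable. By Theorem 3.4 it is enough, for the width, to show that $r(T_{\mathcal A_k})=\omega^k$. This is clear for $k=0$. Let $k\ge1$.

For a prime $p$, the members of $\mathcal A_k$ that have modulus divisible by $p$ and lie in a fixed residue class modulo $p$ form an affine copy of $\mathcal A_{k-1}$. Using the $p$ disjoint copies one after another gives rank at least $\omega^{k-1}\cdot p$. As $p$ is arbitrary, the rank is at least $\omega^k$.

Now suppose a first class, with modulus $m$, has been chosen. By the Chinese remainder theorem, every class disjoint from it has a modulus sharing a prime factor with $m$. It therefore belongs to one of finitely many copies of $\mathcal A_{k-1}$. The remaining rank is at most a finite natural sum of copies of $\omega^{k-1}$, which is less than $\omega^k$. So the rank is exactly $\omega^k$.

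The displayed inclusions come from evident recursive homomorphisms and Theorem 3.4. Theorem 5.1 b), together with patching, makes them proper and excludes $R$. ■

The simulations that motivated our question reduce to a short calculation of a cover.

**EXAMPLE 6.3.** Let $\lambda_0,\lambda_1,\dots$ be a recursive sequence of rational probability distributions on $N$, with explicitly given finite supports, such that $\lambda_s(\{t\})\to0$ for each $t$. For $n\geq1$ let
$$W=\{X\mid\liminf_s\lambda_s(X)>1/(n+1)\}.$$
Assign $\{\emptyset\}$ to the root. To $(s_1,\dots,s_i)$, for $1\le i\le n$, assign the family of sets $X$ with $\lambda_s(X)>i/(n+1)$ for all $s\ge s_i$. This is a recursive cover of rank $n$, so $I(W)\subseteq C(n,I)$.

Uniform distributions on initial segments give inference with frequency above $1/(n+1)$. For probabilistic inference, let each time code a finite string of coin tosses, and output the latest conjecture made with those tosses within that many steps. Let $\lambda_s$ be uniform on the strings of length $s$. Fatou's lemma gives the required bound on the limit inferior. For $EX^a$, one first chooses finitely many correct limit programs that together carry probability above $1/(n+1)$. This recovers the simulation half of Pitt's theorems [12].

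**EXAMPLE 6.4.** The oracle cannot be omitted from Theorem 4.4 in general. Let $A$ be the set of codes of initial segments of the characteristic sequence of $\{e\mid\varphi_e\text{ is total}\}$. Let $W$ consist of the sets containing almost all of $A$. By Theorem 3.4 its width is $1$.

At time $t$, decode $t$ as a binary string. Output the least program which that string declares total and which has not been seen, in $t$ steps, to contradict $f[t]$; output $0$ if there is none. For $f\in R$ and almost all $t\in A$, the output is the least program for $f$. So $R\in EX(W)$, although $R\notin EX$.

## 7. Conclusions

Success in the limit was modeled by an arbitrary analytic tail condition on the times of correct conjectures. Theorem 4.4 shows that, on a cone, the power of such a condition is determined by its width. Every condition that does not trivialize the problem is equivalent to a team. This accounts for the repeated appearance of Smith's hierarchy, and Corollary 3.5 and Theorem 5.1 identify the rest of the scale to which it belongs. Theorem 5.3 gives all inclusions on a cone. Theorems 6.1 and 6.2 give unrelativized results for finite-state criteria and for plies.

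We have not classified the corresponding criteria for $EX^*$ or for $BC$ with anomalies. Nor have we treated conditions that impose syntactic convergence on some conjectures and only semantic correctness on others. It also remains to determine how strong an oracle Theorem 4.4 requires, in terms of the complexity of a definition of $W$.
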